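# Recognizing a Skill Without Knowing Where It Began: The Value of the Forward Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

An empowerment agent trains a discriminator to infer its skill from two inputs: a *forward* representation of the start state and a *backward* representation of a future state. We ask: how much empowerment is lost if the forward representation is deleted? For deterministic control-relevant dynamics, we determine the worst case up to an additive logarithmic term. With discount $\gamma$, the fraction that survives is exactly $1/\Lambda_\gamma$, where

$$\Lambda_\gamma=\sum_{k\ge1}\frac{\gamma^{k-1}}{1+\gamma+\dots+\gamma^{k-1}}=\log\frac1{1-\gamma}+O(1).$$

This factor does not depend on the number of states or actions. One skill prior and one discriminator, neither of which sees the start state, secure the fraction from all start states at once. Conversely, we construct deterministic environments in which no agent does better, even if its prior and its policies see the start state. With one coin flip per transition, the factor can be linear in the horizon rather than logarithmic.

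## 1 Introduction

Mutual information skill learning (MISL) rewards an agent for behaving so that a discriminator can tell which skill it is executing. Some methods show the discriminator both the start state and a later state (Gregor et al., 2016). Others show it only the later state (Eysenbach et al., 2019). Bastankhah et al. (2026) observed that a discriminator of the first kind learns two different representations. The forward representation $\phi(s_0)$ describes what can be done from a state, and the backward representation $\psi(s^+)$ describes how a state can be reached. They study which states each representation merges.

Knowing what a representation encodes does not tell us how much the objective depends on it. For $\psi$ the answer is immediate, since without it the objective is at most zero. In this paper we ask: *how much empowerment does the forward representation buy?*

One might expect it to buy almost everything, because the same outcome can signal different skills from different starts. But the agent can choose skills whose outcomes can be read without that context. For a fixed horizon and deterministic dynamics, a classical argument shows that this costs nothing. Discounting changes the problem. The discriminator now looks at a random time, so the skill must be readable along the whole trajectory, including while the agent is still on its way to a recognizable state.

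Our contributions are as follows:

1. We define backward-only empowerment and identify it with the capacity of a channel whose state is known only to the sender (Section 4).
2. For deterministic control-relevant dynamics and arbitrary control-irrelevant noise, we prove that a fraction $1/\Lambda_\gamma$ of the empowerment needs no forward representation (Section 5.1).
3. We prove that $\Lambda_\gamma$ is the optimal constant for every $\gamma\in(0,1)$ (Section 5.2).
4. We show that with $b$ possible outcomes per transition, the factor lost can approach $(b-\gamma)/(1-\gamma)$ (Section 5.3).

## 2 Related Works

**Empowerment and its representations.** Empowerment was introduced by Klyubin et al. (2005), and its geometry was studied by Eysenbach et al. (2022) and Ji et al. (2026a). We take our setting from Bastankhah et al. (2026), but our proofs do not use their theorems. They give an example in which tying $\phi$ to $\psi$ lowers the objective. We remove $\phi$, re-optimize everything else, and bound the loss over all deterministic environments. Ji et al. (2026a) note that a fixed skill prior costs nothing when the policy and the discriminator both see the start state. In our positive result neither does. Ji et al. (2026b) report that discriminators can overfit to the start state, which is a practical reason to ask what this input is worth.

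**Channels with side information.** Shannon (1958) and Gel'fand and Pinsker (1980) found the capacity of a channel whose state is known only to the sender. Hiding the state from the receiver is free for deterministic channels (see El Gamal and Kim, 2011, Ch. 7) and for additive Gaussian interference (Costa, 1983). For other noisy channels it can be arbitrarily costly (Cohen and Zamir, 2008). These results leave our question open, because the random observation time makes the skill channel noisy even in a deterministic environment. Applying the deterministic result at a single time step can lose a factor $1/(1-\gamma)$.

We borrow the exponential race that Li and El Gamal (2018) use in their strong functional representation lemma and apply to Gel'fand–Pinsker coding. Similar races appear in min-hashing (Broder, 1997) and language-model watermarking (Aaronson, 2022). The parameters of our hard instance follow the equal-revenue idea from pricing. To our knowledge, the scheduling of races across time, the hard instance, and the resulting sharp constant are new.

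## 3 Preliminaries

We consider finite MDPs with discount $\gamma\in(0,1)$. Logarithms are natural and $D$ is the KL divergence. Write

$$\alpha_t=(1-\gamma)\gamma^{t-1},\qquad W(p,u)=\sum_{t=p}^u\alpha_t,\qquad [k]=1+\gamma+\dots+\gamma^{k-1}.$$

The future state is $S^+=S_T$, where $T$ is independent of the trajectory and $\Pr(T=t)=\alpha_t$ for $t\ge1$. Since $W(p,u)=\alpha_p[u-p+1]$,

$$\sum_{u\ge p}\frac{\alpha_u}{W(p,u)}=\sum_{k\ge1}\frac{\gamma^{k-1}}{[k]}=\Lambda_\gamma\qquad\text{for every }p\ge1.\tag{1}$$

Both $\Lambda_\gamma$ and the entropy $H(T)$ lie between $\log\frac1{1-\gamma}$ and $1+\log\frac1{1-\gamma}$ (Appendix A).

**Unsupervised skill learning.** A skill $z$ indexes a stationary Markov policy $\pi_z$. The empowerment of a state, and its average under a start distribution $\mu$, are

$$\mathcal E_\gamma(s_0)=\max_{p(z\mid s_0)}I(Z;S^+\mid S_0=s_0),\qquad \mathcal E(\mu)=\mathbb E_{\mu}\,\mathcal E_\gamma(S_0).$$

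With unrestricted representations, $\mathcal E(\mu)$ is the maximum of the variational objective

$$\mathbb E\log\frac{q\big(Z\mid\phi(S_0),\psi(S^+)\big)}{p(Z\mid S_0)}.\tag{2}$$

**Control-relevant dynamics.** An MDP has *deterministic control-relevant dynamics* if its state is $s=(x,e)$, the available actions depend only on $x$, the next $x$ is a function of the current $x$ and the action, and $e$ is an autonomous Markov chain. The chain $e$ is arbitrary and may be absent.

## 4 MISL Without a Forward Representation

Deleting the forward representation means making $\phi$ constant in (2).

**Definition 4.1 (Backward-only empowerment).** A *backward-only agent* consists of finitely many skills, a prior $p(z\mid s_0)$, and a discriminator $q(z\mid s^+)$. Its value at $s_0$ is

$$J(s_0)=\mathbb E\left[\log\frac{q(Z\mid S^+)}{p(Z\mid s_0)}\;\middle|\;S_0=s_0\right].$$

Let $\mathcal B(\mu)$ be the supremum of $\mathbb E_\mu J(S_0)$ over these agents. Let $\mathcal B_{\rm fix}(\mu)$ be the supremum over those whose prior does not depend on $s_0$.

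The best discriminator is the posterior of $Z$ given $S^+$, so

$$\mathcal B(\mu)=\sup\,\big[I(Z;S^+)-I(Z;S_0)\big].\tag{3}$$

This is the Gel'fand–Pinsker formula, with the start state as the channel state. By the chain rule, $\mathcal B_{\rm fix}(\mu)\le\mathcal B(\mu)\le\mathcal E(\mu)$.

**Remark 4.2 (Small forward representations).** If $\phi$ takes $K$ values, then (2) is at most $I(Z;S^+,\phi(S_0))-I(Z;S_0)\le\mathcal B(\mu)+\log K$. Upper bounds on $\mathcal B$ therefore also limit small forward representations.

**Remark 4.3 (Fixed horizons).** Consider the $n$-step objective, with deterministic dynamics and time-dependent skills. Let skill $z$ be "arrive at state $z$ at time $n$", and draw it uniformly from the states reachable at that time. The outcome equals the skill, so a backward-only agent attains the full $n$-step empowerment. This is the classical deterministic case. The loss in Section 5.2 is therefore caused by the random horizon.

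## 5 Theoretical Results

Subsection 5.1 bounds the loss from deleting $\phi$, and Subsection 5.2 shows that the bound is sharp. Subsection 5.3 turns to stochastic dynamics.

### 5.1 What the backward representation achieves alone

**Theorem 5.1.** *Consider an MDP with deterministic control-relevant dynamics, and let $\varepsilon\in(0,1)$. There is a backward-only agent with a fixed prior $p(z)$, deterministic stationary skills that depend only on $x$, and a discriminator $q(z\mid x^+)$, such that*

$$J(s_0)\ \ge\ \frac{1-\varepsilon}{\Lambda_\gamma}\,\mathcal E_\gamma(s_0)-\log\frac1\varepsilon-H(T)\qquad\text{for every state }s_0 .$$

*In particular, for every $\mu$,*

$$\mathcal B_{\rm fix}(\mu)\ \ge\ \frac{\mathcal E(\mu)}{\Lambda_\gamma}-\log\Big(1+\frac{\mathcal E(\mu)}{\Lambda_\gamma}\Big)-1-H(T).$$

Proof in Appendix B.

**Implication.** Different start states may have unrelated optimal skills, yet a single repertoire serves all of them, at a cost that does not grow with their number. Since $J(s_0)\le I(Z;S^+\mid S_0=s_0)$, the theorem also bounds the cost of the common practice of fixing the prior while keeping the full discriminator.

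**Proof sketch.** Cut time into blocks. A skill assigns random priorities to states, and in each block the agent heads for a reachable endpoint of high priority. The discriminator checks whether a state of unusually high priority lies ahead of the state it sees.

Let $F(t,u)$ be the entropy of $X_u$ given $X_t$ under the empowerment-maximizing skills. In a block from $a$ to $u$, the choice of endpoint produces $F(a,u)$ nats of evidence. At time $t$ the discriminator loses $F(t,u)$ of them, because it does not know which endpoint the agent is heading for. Long blocks thus fail only when intermediate states offer many choices, and those choices are what short blocks exploit. A dynamic program makes this tradeoff exact and produces the sum (1).

### 5.2 When the forward representation is needed

**Theorem 5.2.** *For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. For every integer $R\ge2$, there are a deterministic MDP and a start distribution $\mu$ with*

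$$\mathcal E(\mu)\ge\Lambda_\gamma R\log2-C_\gamma,\qquad \mathcal B(\mu)\le R\log2+C_\gamma\log R .$$

*The second bound holds even if skills may depend on the entire history, including $s_0$.*

Proof in Appendix C.

**Geometric intuition.** The state contains a hypercube whose cells hold tokens. At each step the agent selects a face, and the environment pastes that face into a new cube filled with decoy tokens. The decoys and the pasting location are written in the start state. The location is erased once it has been used.

A discriminator that knows $s_0$ can find the tokens the agent has been carrying. One that does not know $s_0$ cannot tell them from the decoys. Along each axis of the cube, the agent then has two options. It can keep carrying its face, in which case it makes no new choice and its old choice stays hidden among decoys. Or it can take a decoy face, which discards the older tokens. We use the axes at different frequencies, chosen so that no pattern of keeping and discarding earns more than about $R$ bits.

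**Corollary 5.3 (The exact value of the forward representation).** *Fix $\gamma$. Over all MDPs with deterministic control-relevant dynamics and all start distributions,*

$$\inf\{\mathcal B(\mu):\mathcal E(\mu)\ge r\}=\frac r{\Lambda_\gamma}+O_\gamma(\log r)\qquad(r\to\infty).$$

*The same holds with $\mathcal B_{\rm fix}$ in place of $\mathcal B$.*

The lower bound is Theorem 5.1 with $\varepsilon=1/r$. The upper bound is Theorem 5.2 with $R=\lceil(r+C_\gamma)/(\Lambda_\gamma\log2)\rceil$. By Remark 4.2, a forward representation with $e^{o(r)}$ values does not improve the leading constant.

### 5.3 Stochastic dynamics

**Proposition 5.4.** *For all integers $b,N\ge2$ and all $\delta>0$, there are an MDP with at most $b$ successors per state–action pair and a start distribution $\mu$ such that*

$$\mathcal E(\mu)\ge(1-\delta)\log N,\qquad\mathcal B(\mu)\le\frac{1-\gamma}{b-\gamma}\log N .$$

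Proof in Appendix D.

**Implication.** The value of the forward representation depends on where the randomness is. No amount of control-irrelevant noise raises the asymptotic factor above $\Lambda_\gamma$. One fair coin per step in the control-relevant dynamics can raise it above the horizon $1/(1-\gamma)$. With unrestricted randomness there is no bound at all.

## 6 A Didactic Example

A two-scale version of the construction already shows a loss. Let $\gamma=1/2$ and let the board be an $m\times m$ grid of tokens, with $m$ a power of two. At the first step the agent selects one cell, which is pasted into a fresh board. At each later step it selects one row, which is pasted into another fresh board. Let the number of steps tend to infinity more slowly than $\log m$.

With a forward representation, the agent picks one of the $m^2$ tokens and carries it, earning $(2-o(1))\log m$ (Lemma C.1). Without one, Lemma C.3 limits it to $(\tfrac32+o(1))\log m$. The ratio is therefore at least $4/3$ in the limit. Using all time scales raises it to $\Lambda_{1/2}=\sum_{k\ge1}1/(2^k-1)$, the Erdős–Borwein constant.

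| $\gamma$ | 0.5 | 0.9 | 0.99 | 0.999 |
|---|---|---|---|---|
| Deterministic dynamics: worst-case ratio $\Lambda_\gamma$ | 1.61 | 3.01 | 5.21 | 7.49 |
| Two outcomes per step: worst-case ratio is at least | 3 | 11 | 101 | 1001 |

## 7 Conclusion

The two representations of an empowerment agent contribute unequally to its objective. The backward representation is indispensable. With deterministic control-relevant dynamics, the forward representation is worth a factor of at most $\Lambda_\gamma$, and some environments realize this factor. In those environments its role is to separate what the agent did from what the world would have done anyway.

**Limitations.** Theorem 5.1 is informative only when empowerment exceeds a quantity of order $\log^2\frac1{1-\gamma}$, and it gives no efficient learning algorithm. The environments of Theorem 5.2 are at least doubly exponentially large in $R$, so natural environments may lose much less. Our results concern the value of the objective, not downstream performance. We do not claim that Proposition 5.4 is sharp, and the full tradeoff for forward representations of intermediate size remains open.

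## Appendix A: Background Derivations

We use three standard facts. The first two concern finite discounted MDPs (Puterman, 1994, Ch. 6; Altman, 1999, Ch. 3).

- **(F1)** For any reward, some deterministic stationary policy is optimal, among all history-dependent policies, from every start state.
- **(F2)** For a fixed start distribution, the discounted occupancy of any history-dependent randomized policy is a convex combination of the occupancies of deterministic stationary policies.
- **(F3)** Let $P$ be a distribution on a finite set, and let $\xi_y$ be independent $\mathrm{Exp}(1)$ variables. Then $\min_y\xi_y/P(y)$ is $\mathrm{Exp}(1)$, and the minimizer has law $P$. Here $\xi_y/0=\infty$.

**Size of the constants.** Put $W_u=W(1,u)$, which increases from $1-\gamma$ to $1$. For $u\ge2$ we have $\alpha_u/W_u\le\log(W_u/W_{u-1})$. For $u\ge1$ we have $\alpha_u/W_u\ge\alpha_{u+1}/W_u\ge\log(W_{u+1}/W_u)$. Summing gives the bounds on $\Lambda_\gamma$ stated in Section 3. The bounds on $H(T)$ follow from $H(T)=\log\frac1{1-\gamma}+\frac\gamma{1-\gamma}\log\frac1\gamma$.

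The next lemma adapts the usual duality bound on channel capacity. Write $d^\pi_Q$ for the law of $S^+$ under $\pi$ when $S_0\sim Q$.

**Lemma A.1.** *Suppose a distribution $\nu$ and a constant $\kappa$ satisfy*

$$D(d^\pi_Q\,\|\,\nu)\le D(Q\,\|\,\mu)+\kappa$$

*for all $Q\ll\mu$ and all deterministic stationary $\pi$. Then $\mathcal B(\mu)\le\kappa$, even with history-dependent skills.*

*Proof.* By (F2) and convexity of $D$, the hypothesis extends to all policies. Let $Q_z$ be the law of $S_0$ given $Z=z$. Then

$$I(Z;S^+)\le\mathbb E\,D(d^{\pi_Z}_{Q_Z}\|\nu)\le\mathbb E\,D(Q_Z\|\mu)+\kappa=I(Z;S_0)+\kappa .$$

Now apply (3). ∎

## Appendix B: Proofs of the Backward-Only Guarantee

Let $\mathcal X$ be the set of control-relevant states. A *path* is a sequence in $\mathcal X$ produced by some sequence of actions. A *score* is a random function $\rho:\mathcal X\to(0,\infty)$, bounded below by a positive constant, with $\mathbb E\rho(x)=1$ for every $x$. Define

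$$v_\rho(x_0)=\mathbb E\Big[\max_{\text{paths from }x_0}\ \sum_{t\ge1}\alpha_t\log\rho(x_t)\Big].$$

**Lemma B.1.** *For every score $\rho$ there is an agent of the form required in Theorem 5.1 with $J((x_0,e_0))\ge v_\rho(x_0)$ for all $(x_0,e_0)$.*

*Proof.* For each realization of $\rho$, use (F1) to choose a deterministic stationary policy $Z$ on $\mathcal X$ that attains the maximum from every start. Break ties in a fixed order. Set

$$p(z)=\Pr(Z=z),\qquad q(z\mid x)=\mathbb E\big[\rho(x)\mathbf 1\{Z=z\}\big].$$

Then $q(\cdot\mid x)$ is a distribution. By Jensen's inequality, $\log\frac{q(z\mid x)}{p(z)}\ge\mathbb E[\log\rho(x)\mid Z=z]$. Average over $z\sim p$, and over $x$ drawn from the occupancy of policy $z$ started at $x_0$. ∎

Given numbers $F(t,u)$ for $0\le t\le u$, define the *gain* of the block of times $(a,u]$ by

$$g(a,u)=\sum_{t=a+1}^u\alpha_t\big(F(a,u)-F(t,u)\big).$$

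Let $V(L)$ be the largest total gain of a partition of $(0,L]$ into blocks, with $V(0)=0$.

**Lemma B.2.** *Let $(X_t)_{t\ge0}$ be any random path, not necessarily Markov, and let $F(t,u)=H(X_u\mid X_t)$. For every $L\ge1$ and $\varepsilon\in(0,1)$ there is a score with*

$$\mathbb E\,v_\rho(X_0)\ge(1-\varepsilon)\Big(V(L)+\frac{1-\gamma}2\Big)-\log\frac1\varepsilon-H(T).$$

*Proof.* Fix a partition attaining $V(L)$. Write $P_{t,u}(y\mid x)=\Pr(X_u=y\mid X_t=x)$, taking an arbitrary distribution when $\Pr(X_t=x)=0$. For each block endpoint $u$ and each $y\in\mathcal X$, draw an independent $\mathrm{Exp}(1)$ variable $\xi_{u,y}$.

*The score.* For $t$ in the block $(a,u]$, put

$$N_t(x)=\min_y\frac{\xi_{u,y}}{P_{t,u}(y\mid x)},\qquad\rho_t(x)=\frac{N_t(x)^{\varepsilon-1}}{\Gamma(\varepsilon)}.$$

By (F3), $N_t(x)$ is $\mathrm{Exp}(1)$ for each fixed $x$, so $\mathbb E\rho_t(x)=1$. Hence $\rho=\gamma^L+\sum_{t\le L}\alpha_t\rho_t$ is a score. It satisfies $\rho\ge\alpha_t\rho_t$ for $t\le L$, and $\rho\ge\alpha_t$ for $t>L$.

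*A path that scores well.* Draw $\tilde X_0$ from the law of $X_0$, independently of $\xi$. Process the blocks in order. In block $(a,u]$, set

$$\tilde X_u=\arg\min_y\frac{\xi_{u,y}}{P_{a,u}(y\mid\tilde X_a)},$$

and let $\zeta_u$ be the minimum value. Using fresh randomness, fill in the intermediate states from the conditional law of $(X_{a+1},\dots,X_{u-1})$ given the two endpoints. After time $L$, continue along any path.

The variables $\xi_{u,\cdot}$ are independent of $\tilde X_a$. By (F3) and induction over blocks, $\zeta_u$ is $\mathrm{Exp}(1)$ and $(\tilde X_a,\dots,\tilde X_u)$ has the law of $(X_a,\dots,X_u)$. In particular every transition of $\tilde X$ is feasible, so $\tilde X$ is a path.

For $t\in(a,u]$, taking $y=\tilde X_u$ in the definition of $N_t$ gives

$$N_t(\tilde X_t)\le\zeta_u\,\frac{P_{a,u}(\tilde X_u\mid\tilde X_a)}{P_{t,u}(\tilde X_u\mid\tilde X_t)} .$$

Now $\mathbb E[-\log\zeta_u]$ is Euler's constant, which exceeds $1/2$. Also $\Gamma(\varepsilon)=\Gamma(1+\varepsilon)/\varepsilon\le1/\varepsilon$. Therefore

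$$\mathbb E\log\rho_t(\tilde X_t)\ge(1-\varepsilon)\big(F(a,u)-F(t,u)+\tfrac12\big)-\log\tfrac1\varepsilon .$$

Finally,

$$\mathbb E\,v_\rho(X_0)\ge\sum_{t\ge1}\alpha_t\,\mathbb E\log\rho(\tilde X_t)\ge-H(T)+\sum_{t\le L}\alpha_t\,\mathbb E\log\rho_t(\tilde X_t).$$

The claim follows because $1-\gamma\le\sum_{t\le L}\alpha_t\le1$. ∎

**Lemma B.3.** *If $F\ge0$ and $F(u,u)=0$ for all $u$, then $\sum_{u\le L}\alpha_uF(0,u)\le\Lambda_\gamma V(L)$.*

*Proof.* Put $y_p=V(p)-V(p-1)$. Appending a block to an optimal partition shows $V(u)\ge V(a)+g(a,u)$. Hence

$$g(a,u)\le\sum_{p=a+1}^uy_p,\qquad y_p\ge g(p-1,p)=\alpha_pF(p-1,p)\ge0 .$$

Fix $u$, and define $\bar F(a)=\sum_{p=a+1}^uy_p/W(p,u)$ for $0\le a\le u$. Exchanging the order of summation,

$$\sum_{t=a+1}^u\alpha_t\big(\bar F(a)-\bar F(t)\big)=\sum_{p=a+1}^u\frac{y_p}{W(p,u)}\sum_{t=p}^u\alpha_t=\sum_{p=a+1}^uy_p\ \ge\ g(a,u).$$

So $\Delta(a)=F(a,u)-\bar F(a)$ satisfies $W(a+1,u)\,\Delta(a)\le\sum_{t=a+1}^u\alpha_t\Delta(t)$ for $a<u$. Since $\Delta(u)=0$, backward induction gives $\Delta(0)\le0$. By (1),

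$$\sum_{u\le L}\alpha_uF(0,u)\le\sum_{p\le L}y_p\sum_{u=p}^L\frac{\alpha_u}{W(p,u)}\le\Lambda_\gamma\sum_{p\le L}y_p=\Lambda_\gamma V(L).\qquad∎$$

**Proof of Theorem 5.1.** Let $h(s_0)$ be the right-hand side of the first inequality of the theorem.

*Step 1: one start distribution.* Fix $\mu$. Draw $S_0\sim\mu$, draw $Z$ from an empowerment-maximizing prior at $S_0$, and let $S_t=(X_t,E_t)$ be the resulting trajectory. Given $S_0$, the noise $E_u$ is independent of $Z$. Revealing $T$ can only add information, so

$$\mathcal E(\mu)\le\sum_u\alpha_uI(Z;S_u\mid S_0)=\sum_u\alpha_uI(Z;X_u\mid E_u,S_0)\le\sum_u\alpha_uH(X_u\mid X_0).$$

Choose $L$ so that the terms with $u>L$ in the last sum total less than $\Lambda_\gamma(1-\gamma)/2$. Lemma B.3 then gives $V(L)+(1-\gamma)/2>\mathcal E(\mu)/\Lambda_\gamma$. By Lemma B.2 there is a score with

$$\mathbb E_\mu v_\rho(X_0)>\mathbb E_\mu h(S_0).\tag{4}$$

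*Step 2: all start states at once.* Choosing between two scores with an independent coin gives a score. So the functions $v_\rho$, viewed as vectors indexed by states, form a convex set. Suppose none of them dominates $h$ coordinatewise. Then a hyperplane separates this set from $\{v:v\ge h\}$. Its normal is nonnegative and nonzero, so after scaling it is a distribution $\mu$ with $\mathbb E_\mu v_\rho\le\mathbb E_\mu h$ for every score. This contradicts (4). Hence some score has $v_\rho\ge h$, and Lemma B.1 supplies the agent.

For the second inequality, put $G=\mathcal E(\mu)/\Lambda_\gamma$. The case $G=0$ is trivial. Otherwise take $\varepsilon=1/(1+G)$ and use $(1-\varepsilon)G\ge G-1$. ∎

## Appendix C: Proofs of Sharpness

### C.1 The environment

Fix $L\ge1$, a finite set $\mathcal D$ of *axes*, and subsets $A_1,\dots,A_L\subseteq\mathcal D$. We say that step $t$ *uses* the axes in $A_t$. For $1\le p\le u\le L$, let

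$$n(p,u)=\big|A_p\setminus(A_{p+1}\cup\dots\cup A_u)\big|$$

be the number of axes whose last use up to time $u$ is at step $p$.

A *board* assigns to each cell of $\{0,1\}^{\mathcal D}$ a token from an alphabet of size $8^{|\mathcal D|}$. A state at time $t\in\{0,\dots,L\}$ is

$$S_t=\big(t,\ M_t,\ (Y_{t+1},K_{t+1}),\dots,(Y_L,K_L)\big).$$

Here $M_t$ is the current board, each $Y_u$ is a decoy board, and $K_u\in\{0,1\}^{A_u}$ is a pasting location. Step $t$ leads from time $t-1$ to time $t$. Its action is $a_t\in\{0,1\}^{A_t}$, and the new board is

$$M_t(c)=\begin{cases}M_{t-1}(c\text{ with its }A_t\text{-coordinates replaced by }a_t)&\text{if }c|_{A_t}=K_t,\\ Y_t(c)&\text{otherwise.}\end{cases}$$

The pair $(Y_t,K_t)$ is deleted and the later pairs are unchanged. After time $L$ the process enters a single absorbing state. This MDP is deterministic.

Let $\nu_t$ be the uniform distribution on the states at time $t$, and take $\mu=\nu_0$. Write $Y_0=M_0$.

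A *link* $(p,v,i)$ consists of an axis $i$ and two consecutive steps $p<v$ among those that use it. On a given trajectory, the link is *kept* if $a_v(i)=K_p(i)$, and *broken* otherwise.

### C.2 Empowerment with a forward representation

**Lemma C.1.** $\ \mathcal E(\mu)\ge(1-2^{-|\mathcal D|})\,\log2\sum_{1\le p\le u\le L}\alpha_u\,n(p,u)$.

*Proof.* By a union bound, the tokens of $M_0$ are distinct with probability at least $1-2^{-|\mathcal D|}$. Fix such a start $s_0$, and draw $z$ uniformly from $\{0,1\}^{\mathcal D}$. Skill $z$ plays $z_i$ at the first use of axis $i$ and keeps every link. For this $s_0$ it is a fixed action sequence. It is therefore a stationary policy, because the state contains the time.

Let $U=A_1\cup\dots\cup A_u$. Consider the face of $M_u$ that fixes each $i\in U$ at $K_p(i)$, where $p$ is the last use of $i$ up to time $u$. By induction on $u$, this face is a copy of the face $\{c:c|_U=z|_U\}$ of $M_0$. Since the tokens of $M_0$ are distinct, $s_0$ and $S_u$ determine $z|_U$. Thus

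$$I(Z;S_u\mid s_0)\ge|U|\log2=\log2\sum_{p\le u}n(p,u).$$

The state reveals the time, so $I(Z;S^+\mid s_0)=\sum_{u\le L}\alpha_uI(Z;S_u\mid s_0)$. ∎

### C.3 Empowerment without a forward representation

Fix a deterministic stationary policy, so that the trajectory is a function of $s_0$. Let $\tau(t)$ be the largest $p$ among the broken links $(p,v,i)$ with $v\le t$, or $0$ if there are none. Call $\tau=(\tau(1),\dots,\tau(L))$ the *type* of $s_0$.

A type is nondecreasing and satisfies $0\le\tau(t)<t$, so there are at most $\binom{2L-1}{L}\le4^L$ types. By definition,

$$\text{every link }(p,v,i)\text{ with }p>\tau(v)\text{ is kept.}\tag{5}$$

Given a type $\tau$ and a time $t\in\{1,\dots,L\}$, let $U$ be the set of axes used in $(\tau(t),t]$. For $i\in U$, let $p_i$ be its last use up to time $t$. Let $C_t(\tau)$ consist of those $i\in U$ that are either never used after $t$, or whose next use $v$ satisfies $\tau(v)\ge p_i$.

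**Lemma C.2.** *For every type $\tau$, every $t\in\{1,\dots,L\}$, and every state $s$ at time $t$,*

$$\mu(\text{type}=\tau,\ S_t=s)\le2^{|C_t(\tau)|}\,\nu_t(s).$$

*Proof.* Write $o=\tau(t)$ and $\ell=(K_{p_i}(i))_{i\in U}$. For $\beta\in\{0,1\}^U$, define a function $S_t^\beta$ of the start state as follows. Begin at time $o$ with the board $Y_o$ and the pairs $(Y_u,K_u)_{u>o}$. Run steps $o+1,\dots,t$, playing $\beta_i$ at the first use of axis $i$ in this interval and keeping every link inside the interval. Let $S_t^\beta$ be the resulting state. We make three observations.

*(a) If $s_0$ has type $\tau$, then $S_t=S_t^\beta$ for some $\beta$.* Let $\beta$ record the policy's actions at the first uses in $(o,t]$. Any link inside $(o,t]$ has $p>o\ge\tau(v)$, so it is kept by (5). The two runs therefore take the same actions. If $o=0$, they also start from the same board.

If $o>0$, there is a broken link $(o,v,i)$ with $v\le t$. The boards $M_o$ and $Y_o$ agree on the half-cube $\{c:c_i\ne K_o(i)\}$. The steps strictly between $o$ and $v$ do not use axis $i$, so they preserve agreement on this half-cube. Step $v$ copies only from this half-cube, because $a_v(i)\ne K_o(i)$. The two runs thus coincide from time $v$ on.

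*(b) For each fixed $\beta$, the pair $(S_t^\beta,\ell)$ is uniform under $\mu$.* Condition on $K_1,\dots,K_t$. This fixes $\ell$ and all the actions of the run. Distinct cells of the final board are then copies of distinct, fixed cells of $Y_o,\dots,Y_t$. So this board is uniform and independent of $(Y_u,K_u)_{u>t}$, and $S_t^\beta$ has conditional law $\nu_t$. The vector $\ell$ consists of distinct coordinates of $K_1,\dots,K_t$, so it is uniform as well.

*(c) On the event $\{\text{type}=\tau,\ S_t=s\}$, the coordinates $\ell_i$ with $i\notin C_t(\tau)$ are constant.* Such an axis has a next use $v>t$ with $\tau(v)<p_i$. By (5), $\ell_i=a_v(i)$. The policy is deterministic and stationary and the dynamics are deterministic, so $a_v$ is a function of $s$.

By (a) and (c), the event is contained in a union of at most $2^{|U|}\cdot2^{|C_t(\tau)|}$ events of the form $\{S_t^\beta=s,\ \ell=\ell'\}$. By (b), each of these has probability $2^{-|U|}\nu_t(s)$. ∎

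**Lemma C.3.** *Even with history-dependent skills,*

$$\mathcal B(\mu)\le L\log4+\log2\sum_{p=1}^L\ \max_{p\le u\le L}W(p,u)\,n(p,u).$$

*Proof.* Fix a deterministic stationary policy $\pi$ and a start distribution $Q\ll\mu$. Let $Q_t$ be the law of $S_t$. Apply data processing to the map $s_0\mapsto(\tau,S_t)$, and then Lemma C.2:

$$D(Q\|\mu)\ge\mathbb E_Q\log\frac{Q(\tau,S_t)}{2^{|C_t(\tau)|}\nu_t(S_t)}=D(Q_t\|\nu_t)-H_Q(\tau\mid S_t)-\log2\cdot\mathbb E_Q|C_t(\tau)| .$$

Let $\nu$ be $\sum_{t=1}^L\alpha_t\nu_t$ plus mass $\gamma^L$ on the absorbing state. Then $D(d^\pi_Q\|\nu)=\sum_{t\le L}\alpha_tD(Q_t\|\nu_t)$. Since $H_Q(\tau\mid S_t)\le L\log4$,

$$D(d^\pi_Q\|\nu)\le D(Q\|\mu)+L\log4+\log2\cdot\mathbb E_Q\sum_{t\le L}\alpha_t|C_t(\tau)| .\tag{6}$$

It remains to bound the last sum for a fixed type. Let $u(p)$ be the largest $t\le L$ with $\tau(t)<p$. We have $u(p)\ge p$, because $\tau(p)<p$.

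Suppose $i\in C_t(\tau)$ and its last use up to time $t$ is at step $p$. Then $\tau(t)<p\le t$, so $p\le t\le u(p)$. If $i$ has a next use $v$, then $\tau(v)\ge p$, and monotonicity of $\tau$ gives $v>u(p)$. So $i$ is one of the axes counted by $n(p,u(p))$. Grouping the pairs $(t,i)$ by $p$ yields

$$\sum_{t\le L}\alpha_t|C_t(\tau)|\le\sum_{p=1}^LW(p,u(p))\,n(p,u(p)).$$

Insert this into (6) and apply Lemma A.1. ∎

The example of Section 6 has $\log_2m$ axes used only at step 1 and $\log_2m$ axes used at every step. In Lemma C.3, the term $p=1$ then contributes $\log m$, and the remaining terms contribute at most $\frac12\log m$.

### C.4 Proof of Theorem 5.2

Take $L=\lceil2\log R/\log(1/\gamma)\rceil$, so that $\gamma^L\le R^{-2}$. Put $r_k=\lfloor R/[k]\rfloor$ for $1\le k\le L$, and $r_{L+1}=0$. This sequence is nonincreasing.

For each period $k\le L$ and each residue class modulo $k$, create $r_k-r_{k+1}$ axes that are used exactly at the steps in that class. Every step then uses exactly $r_k$ axes of period at least $k$. An axis used at step $p$ is unused in $(p,u]$ exactly when its period is at least $u-p+1$. Hence

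$$n(p,u)=r_{u-p+1},\qquad W(p,u)\,n(p,u)=\alpha_p\,[u-p+1]\,r_{u-p+1}\le\alpha_pR .$$

Lemma C.3 now gives

$$\mathcal B(\mu)\le R\log2+L\log4=R\log2+O_\gamma(\log R).$$

For the empowerment, we use $R/[k]-1\le r_k\le R$ and (1):

$$\sum_{p\le u\le L}\alpha_u\,n(p,u)=\sum_{k=1}^Lr_k(\gamma^{k-1}-\gamma^L)\ge\Lambda_\gamma R-\frac{1+R\gamma^L}{1-\gamma}-LR\gamma^L=\Lambda_\gamma R-O_\gamma(1).$$

Since $|\mathcal D|\ge r_1=R$, Lemma C.1 gives $\mathcal E(\mu)\ge\Lambda_\gamma R\log2-O_\gamma(1)$. ∎

## Appendix D: Proof of the Stochastic Separation

**Proof of Proposition 5.4.** A start state is a table of $N$ rows, each a string of $b^L$ tokens, and $\mu$ is uniform. The first action selects a row, and there are no later choices. At each of the steps $1,\dots,L$, the environment cuts the current string into $b$ equal pieces and retains one uniformly at random. The state consists of the time and the retained string. After time $L$ the process enters a single absorbing state.

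If all tokens in the table are distinct, then $s_0$ and $S_t$ identify the selected row for every $1\le t\le L$. So $\mathcal E_\gamma(s_0)\ge(1-\gamma^L)\log N$. Taking $L$ large and then the alphabet large gives $\mathcal E(\mu)\ge(1-\delta)\log N$.

Now fix a deterministic stationary policy $\pi$ and a start distribution $Q\ll\mu$. Under $\mu$, a union bound shows that the law of the selected row is pointwise at most $N$ times the uniform law. By data processing, its law $P$ under $Q$ satisfies

$$D(P\|\mathrm{unif})\le D(Q\|\mu)+\log N .$$

The string at time $t$ is one of $b^t$ disjoint pieces of that row, chosen uniformly and independently of it. By subadditivity of entropy, the divergences of these pieces from uniform sum to at most $D(P\|\mathrm{unif})$. By convexity, the string at time $t$ therefore has divergence at most $b^{-t}D(P\|\mathrm{unif})$ from uniform.

Define $\nu$ from the uniform laws at each time, as in Lemma C.3. Since $\sum_{t\ge1}\alpha_tb^{-t}=\frac{1-\gamma}{b-\gamma}\le1$,

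$$D(d^\pi_Q\|\nu)\le D(Q\|\mu)+\frac{1-\gamma}{b-\gamma}\log N .$$

Lemma A.1 completes the proof. ∎
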